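# Learning Hawkes Networks from Second-Order Statistics Requires an Affine Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal graph of a linear Hawkes network can be computed from its mean rates and covariance density. We determine how far this extends to networks whose intensities are a known smooth increasing function of a linear filter of the past. Second-order statistics determine the directed information graph (DIG) of every stable network with a given link if and only if the link is affine. For every other link, however close to affine, we construct two networks with the same mean rates, exactly the same covariances at all lags, and different DIGs. Both are purely excitatory and fully observed, and their feedback can be arbitrarily weak. Ten nodes suffice when the link has infimum zero.

## 1 Introduction

Cross-correlations are a common tool for inferring which of several event streams influence one another. For linear Hawkes processes [9] this practice has an exact justification. Bacry, Dayri and Muzy [1] recovered symmetric excitation matrices from covariances. Bacry and Muzy [2] then proved that first- and second-order statistics determine every stable linear Hawkes process. Etesami, Kiyavash, Zhang and Singhal [8] identified the support of the excitation matrix with the DIG (see also [7]). They also gave an algorithm that learns it, for exponential kernels, from the covariances of one trajectory.

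In many applications the response to past events saturates or accelerates. This is modeled by passing the linear filter through a *link* function [4]. The DIG is still the support of the excitation matrix, and the parameters are identifiable from the full law under mild conditions [17]. Correlations in such networks can be approximated by expansions [16]. Since there is one covariance function for each unknown kernel, one might expect the approach of [2, 8] to extend, at least to links that are nearly affine. We show that it extends to no smooth non-affine link.

### 1.1 Summary of Results and Organization

Theorem 1 characterizes the links for which second-order statistics determine the DIG: they are the affine ones. Sufficiency is the theorem of [2], and our contribution is necessity. For links with infimum zero, one pair of mean and covariance functions on $m$ nodes can be shared by $2^{\lfloor m/10\rfloor}$ different DIGs.

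The closest negative results in the literature enlarge the model. They add unobserved Poisson noise [3] or a latent common signal [13], or compare Hawkes processes with other cluster processes [14]. Here every node is observed, the link is known, and both networks belong to the same model. As in [8], all kernels are nonnegative.

Section 2 gives definitions and Section 3 states the main results. Section 4 builds the two networks, and Section 5 concludes. The proofs are in Section 6.

## 2 Preliminary Definitions

We write $h^\pm=\max(\pm h,0)$, $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $(h*dN)(t)=\int_{s<t}h(t-s)\,dN(s)$. Kernels vanish at negative times.

### 2.1 Nonlinear Hawkes Networks

**Assumption 1.** The link is a $C^3$ function $\phi:(u_0,\infty)\to(0,\infty)$, where $-\infty\le u_0<\infty$. Its first three derivatives are bounded, and $\phi'>0$. Put $L=\sup\phi'$.

Examples are the softplus and logistic functions on $\mathbb R$, and $u+c\tanh u$ on $(0,\infty)$ for any $c>-1$.

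**Definition 1.** A *$\phi$-network* is a stationary point process $N=(N_1,\dots,N_m)$ with finite mean rates and intensities
$$\lambda_i(t)=\phi(u_i(t)),\qquad u_i=v_i+\sum_k\gamma_{ik}*dN_k .$$
Here $v_i>u_0$, the kernels $\gamma_{ik}\ge0$ are integrable, and the *stability matrix* $(L\|\gamma_{ik}\|_1)$ has spectral radius less than one.

Such a process exists and is unique in law [4]. Its *second-order statistics* are the mean rates $\Lambda_i=\mathbb E\lambda_i$ and the covariance density
$$\Omega_{ik}(\tau)=\operatorname{Cov}\big(dN_i(t+\tau),dN_k(t)\big)/dt^2,\qquad \tau>0 .$$
They determine the covariance of any two counts, and hence every population quantity used by the algorithm of [8].

### 2.2 Causal Structure

We use the intensity criterion for the DIG, as in the proof of Proposition 1 of [8]. For $j\ne i$, the edge $j\to i$ is absent exactly when $\lambda_i(t)$ is almost surely a function of the past of the nodes other than $j$. The equivalence in [8] carries over to nonlinear links.

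**Proposition 1.** *The DIG of a $\phi$-network contains $j\to i$ if and only if $\|\gamma_{ij}\|_1>0$.*

**Proof:** See Section 6.1. □

## 3 Links for Which Second-Order Statistics Suffice

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

1. *$\phi$ is affine.*
2. *Any two $\phi$-networks with the same $\Lambda$ and $\Omega$ have the same baselines and kernels.*
3. *Any two $\phi$-networks with the same $\Lambda$ and $\Omega$ have the same DIG.*

*If $\phi$ is not affine, statement 3 fails for two networks with the same baselines, Lipschitz kernels, and stability matrices of arbitrarily small spectral radius. Each has an edge that the other lacks. If $\inf\phi=0$, they can be taken to have ten nodes.*

**Corollary 1.** *Let $\phi$ be non-affine with $\inf\phi=0$. For every randomized procedure that receives $\phi$, $\Lambda$ and $\Omega$ exactly, there is a $\phi$-network on $m$ nodes whose DIG it returns with probability at most $2^{-\lfloor m/10\rfloor}$.*

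**Proof:** See Section 6.2 for both statements. □

Our networks contain a feedback loop. The next result shows that no example exists among feedforward networks with a common order.

**Proposition 2.** *Suppose two $\phi$-networks have bounded kernels, with $\gamma_{ik}=0$ for $k\ge i$ in both. If they have the same $\Lambda$ and $\Omega$, they have the same baselines and kernels.*

**Proof:** See Section 6.3. □

## 4 Constructing the Two Networks

We place three nodes on a triangle and build a network that is invariant under rotation. We arrange that its second-order statistics are also invariant under reflection, while its graph is not. The second network is its mirror image.

A small clockwise bias in the kernels changes the covariances through a linear operator. We first show that an arbitrarily small variation of the slope $\phi'$ can make this operator singular. We then turn a null vector into an exact solution, in the manner of bifurcation from a simple eigenvalue [5].

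Put
$$w(t)=(1+|t|)^{-2},\qquad w_1(t)=\min(t,1)\,w(t)1_{t>0},\qquad w_2=w_1*w_1 .$$
For a Lipschitz function on $[0,\infty)$, let $\|h\|=\operatorname{ess\,sup}\max(|h|,|h'|)/w$. Let $\mathcal K$ be the space of such functions with $h(0)=0$ and $\|h\|<\infty$. Its closed balls are compact in the uniform norm, and
$$w*w\le16w,\qquad w_2\le16w_1,\qquad |h|\le4\|h\|w_1\quad(h\in\mathcal K).\tag{1}$$
By (1), an integral operator whose kernel satisfies $k(0,r)=0$ and $|k|,|\partial_\tau k|\le c\,w(\tau-r)$ has norm at most $16c$ on $\mathcal K$.

### 4.1 A Singular Operator

For a waveform $\rho$ and a gain $g$, both functions on $\mathbb R$, define an operator on $\mathcal K$ by
$$\mathcal M[\rho,g]\,q(\tau)=q(\tau)+\int_{\mathbb R}g(t)\,(\rho*q)(t)\,[\rho(t-\tau)-\rho(t+\tau)]\,dt .$$
It is unchanged when $\rho$ and $g$ are translated together. It depends continuously on $g$ in the uniform norm and on $\rho$ in the norm $\sup(|\rho|+|\rho'|)/w$.

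**Lemma 1.** *Let $\delta_0\ne0$. There are a Schwartz function $\rho$, a smooth compactly supported $\chi$ with $0\le\chi\le1$, a number $\delta_*$ strictly between $0$ and $\delta_0$, and $q_*,p\in\mathcal K$ with the following properties. Write $\mathcal M_\delta=\mathcal M[\rho,1+\delta\chi]=\mathcal M_0+\delta\mathcal J$.*

* *(a) $\mathcal M_{\delta_*}q_*=0$.*
* *(b) The map $(e,x)\mapsto\mathcal M_{\delta_*}e+x\mathcal Jq_*$ from $\mathcal K\times\mathbb R$ to $\mathcal K$ has a linear right inverse $\mathcal R$. It is bounded both for $\|\cdot\|$ and for the uniform norm.*
* *(c) $p\ge0$, and $q_**p\ge c_*w_2$ for some $c_*>0$.*

**Proof:** See Section 6.4. □

The proof uses the fact that restricting a band-limited function to positive times creates new frequencies, which an uneven spectrum amplifies. The same effect underlies the Helson–Szegő theorem [11].

### 4.2 A Network on Ten Nodes

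For now we allow *sources*, which are independent Poisson processes of any rates, and *driven nodes* with link $\kappa\phi$ for a constant $\kappa$. Section 6.2 converts such a system into a $\phi$-network. The driven nodes are $X_i$, for $i\in\mathbb Z_3=\{-1,0,1\}$. The sources are $G_i$, $Y_i$ and one more node $S$.

Since $\phi$ is not affine, $\phi''$ has no zero on some interval $[v,v+c_0]$. Define $\delta_0\neq0$ by $\phi'(v+c_0)=(1+2\delta_0)\phi'(v)$, and apply Lemma 1. From now on $\delta$ lies between $0$ and $\delta_0$.

Let $\rho_1$ be a smooth compactly supported truncation of $\rho$, and let $\chi_1\ge|\rho_1|$ be smooth with compact support. Translate $\rho,\chi,\rho_1,\chi_1$ together so that the last three are supported in an interval $(0,T)$. For small $\vartheta>0$, define kernels $a,b$ with values in $[0,c_0]$ by
$$\frac{\phi'(v+b)}{\phi'(v)}=1+\delta\chi+\vartheta\delta_0\chi_1,\qquad \phi'(v+a)-\phi'(v+b)=\vartheta\delta_0\phi'(v)\,\rho_1=:\tilde\rho .$$
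They are $C^2$ and supported in $(0,T)$. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with $\int\psi^2=1$.

For a large integer $n$, give $S$ the rate $1/n$, each $G_i$ the rate $\eta=n^{-3}$, and each $Y_i$ the rate $1$. Set
$$\kappa=\frac{n^5\phi(v)}{(\vartheta\delta_0\phi'(v))^2},\qquad \Sigma=n^{-1}\psi(\cdot/n)*dS .$$
In the *base network*, $X_i$ has intensity $\lambda_i^0=\kappa\phi(u_i^0)$, where
$$u_i^0=v+\Sigma+a*dG_i+b*(dG_{i+1}+dG_{i-1}).$$
This network is invariant under rotation and under the reflection $i\mapsto-i$. Write $g_i=\phi'(u_i^0)$.

We perturb it by adding kernels $h_{ik}$ from arbitrary nodes $k$ to driven nodes $i$. With $d_i=\sum_kh_{ik}*dN_k$, define
$$(\mathcal Lh)_{ik}(\tau)=\kappa\operatorname{Cov}^0\big(g_i(\tau)d_i(\tau),dN_k(0)\big)/dt+1_{k\text{ driven}}\,\kappa\operatorname{Cov}^0\big(\lambda_i^0(\tau),g_k(0)d_k(0)\big),\tag{2}$$
where the covariances are taken in the base network.

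**Lemma 2.** *Fix $n$. Let $h_{ik}\in\mathcal K$ be nonnegative with $\|h_{ik}\|\le\varepsilon$, where $\varepsilon$ is small. For driven $i$, the density $\Omega_{ik}$ of the perturbed network has a Lipschitz version with $\Omega_{ik}(0)=\operatorname{Cov}(\lambda_i(0),\lambda_k(0))$ and*
$$\|\Omega_{ik}\|\le C,\qquad\|\Omega_{ik}-\Omega_{ik}^0-(\mathcal Lh)_{ik}\|\le C\varepsilon^2,$$
*uniformly in $\delta$. It depends continuously on $(\delta,h)$ for the uniform norms.*

**Proof:** See Section 6.5. □

Given $q,\alpha,\beta\in\mathcal K$ and $\varepsilon>0$, we use the following nonnegative perturbation.

| From | $X_{i\pm1}$ | $G_{i\pm1}$ | $Y_{i\pm1}$ | $Y_i$ |
|---|---|---|---|---|
| Kernel added into $X_i$ | $\varepsilon q^\pm$ | $\varepsilon\alpha^\pm$ | $\varepsilon\beta^\pm$ | $\varepsilon p$ |

The resulting network is invariant under rotation. Also, $\Omega_{ik}(\tau)=0$ for $\tau>0$ whenever $i$ is a source. So its second-order statistics are invariant under reflection exactly when the three functions
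$$\mathcal E_A=\Omega_{X_0A_1}-\Omega_{X_0A_{-1}},\qquad A\in\{X,G,Y\},$$
vanish.

**Lemma 3.** *Let $\sigma>0$. One can choose $\rho_1,\chi_1,\vartheta$ so that the following holds for all large $n$ and all $\varepsilon<\varepsilon_0(n)$. There are uniformly bounded operators $\mathcal T_\delta$ on $\mathcal K$, independent of $\varepsilon$, and positive factors $c_X,c_G(\tau),c_Y$ such that*
$$\|\mathcal E_X/c_X-\mathcal M_\delta q\|\le\sigma,\qquad\|\mathcal E_G/c_G-\tilde\alpha\|\le\sqrt\varepsilon,\qquad\|\mathcal E_Y/c_Y-\beta\|\le\sqrt\varepsilon$$
*whenever $\|q-q_*\|\le1$, $\|\tilde\alpha\|\le\sqrt\varepsilon$, $\|\beta\|\le\sqrt\varepsilon$ and $\alpha=\tilde\alpha-\mathcal T_\delta q$. The functions $\mathcal E_A/c_A$ belong to $\mathcal K$ and depend continuously on $(\delta,q,\tilde\alpha,\beta)$ for the uniform norms.*

**Proof:** See Section 6.6. □

### 4.3 Equal Covariances and Different Graphs

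**Proposition 3.** *Fix a sufficiently small $\varrho>0$. For suitable $\rho_1,\chi_1,\vartheta$, all large $n$ and all $\varepsilon<\varepsilon_0(n)$, there are parameters as in Lemma 3 with $\|q-q_*\|\le\varrho$ and $\mathcal E_X=\mathcal E_G=\mathcal E_Y=0$.*

**Proof:** See Section 6.7. □

This gives two different networks with equal statistics. To separate their graphs, we show that one kernel vanishes at every lag.

**Proposition 4.** *In Proposition 3, take $\varrho$ small, then $n$ large, then $\varepsilon$ small. Then $\beta(\tau)<0$ for every $\tau>0$. Hence the kernel from $Y_{i+1}$ to $X_i$ is zero, and the kernel from $Y_{i-1}$ to $X_i$ is not.*

**Proof:** See Section 6.8. □

## 5 Conclusion and Future Work

The two parts of the approach in [8] have different reach. The identification of the DIG with the support of the kernels holds for every link in Assumption 1. Its recovery from second-order statistics is guaranteed only for affine links.

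The edges that distinguish our two networks are weak. Their kernels come from a fixed point theorem and need not be sums of exponentials. We leave open whether such pairs exist with a bounded number of exponential modes, and how many nodes are needed.

## 6 Technical Proofs

### 6.1 Proof of Proposition 1

If $\gamma_{ij}=0$, the edge is absent. Conversely, suppose the edge is absent and $\int_0^t\gamma_{ij}>0$ for some $t$. Since $\phi$ is injective, $I=\int_{-t}^0\gamma_{ij}(-s)\,dN_j(s)$ is almost surely a function of the history before $-t$ and of the other nodes.

All intensities are positive and locally integrable. So, given that history, the law of $N$ on $(-t,0)$ is equivalent to that of independent Poisson processes. Under the latter law, $I$ is nonconstant and independent of the other nodes. This is a contradiction.

### 6.2 Proof of Theorem 1 and Corollary 1

If $\phi$ is affine, a $\phi$-network is a stable linear Hawkes process with nonnegative kernels. Its baselines and kernels are determined by $\Lambda$ and $\Omega$ [2, Theorem 1 and Corollary 1]. So statement 1 implies statement 2, which implies statement 3.

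Let $\phi$ be non-affine. Take the system of Propositions 3 and 4 and its reflection. Stretch time by the factor $\kappa/J$, where $J$ is a positive integer. The driven nodes then have link $J\phi$, and a source of rate $\nu$ has rate $\nu J/\kappa$.

If $\inf\phi=0$, take $J=1$. For large $n$ the source rates lie in the range of $\phi$, so we have two $\phi$-networks on ten nodes.

Otherwise take $J$ so large that each source rate is an integer multiple of a value of $\phi$. This is possible because the range of $\phi$ is a nondegenerate interval. Split each source into that many nodes, and each $X_i$ into $J$ nodes, by labeling the events independently and uniformly. The copies inherit the kernels and form a $\phi$-network. Their second-order statistics are determined by those before splitting.

In both cases the stability matrix has spectral radius $\kappa L\varepsilon\|q\|_1$, which tends to zero with $\varepsilon$. The statistics of the two networks agree by Proposition 3. By Propositions 1 and 4, each network has an edge that the other lacks.

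For Corollary 1, take $\lfloor m/10\rfloor$ independent blocks, each either of the two networks, and add isolated nodes. All $2^{\lfloor m/10\rfloor}$ choices give the procedure the same input, and their DIGs are distinct.

### 6.3 Proof of Proposition 2

Suppose the parameters agree for the nodes before $i$. These nodes have the same law in both networks, and the two inputs $u_i(0)$ and $u_i'(0)$ are square-integrable affine functions of their past.

Equality of $\Lambda_i$ and of $\Omega_{ik}$ for $k<i$ makes $\phi(u_i)-\phi(u_i')$ orthogonal to such functions. Hence $\mathbb E[(\phi(u_i)-\phi(u_i'))(u_i-u_i')]=0$, and $u_i=u_i'$ almost surely. The change of measure in Section 6.1 shows that the kernels into $i$ agree, and then so do the baselines. Induction on $i$ finishes the proof.

### 6.4 Proof of Lemma 1

Choose nonzero, even, smooth functions $\hat f,\hat s\ge0$, supported in $\{\frac12\le|\omega|\le1\}$ and $\{|\omega|\le\frac14\}$ respectively. Put $\rho=f+Ms$, with $M$ large. Let $I=[\frac12,1]$ if $\delta_0<0$, and $I=[-1,-\frac12]$ if $\delta_0>0$. Take $\chi$ positive exactly on the interior of $I$.

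On odd extensions of functions in $\mathcal K$, the operator $\mathcal M_0$ is the Fourier multiplier $1+\hat\rho^2$. Its inverse is the identity minus convolution with an even Schwartz function, so it is bounded for both norms.

Define $k$ by $\hat k=\hat\rho/(1+\hat\rho^2)$. Then $\mathcal M_0^{-1}\mathcal J=\mathcal V\mathcal P$, where $\mathcal P:\mathcal K\to C(I)$ and $\mathcal V:C(I)\to\mathcal K$ are
$$\mathcal Pq=(\rho*q)|_I,\qquad\mathcal VU(\tau)=\int_I\chi(t)U(t)\,[k(\tau-t)-k(\tau+t)]\,dt .$$
The compact operator $\mathcal{PV}$ has kernel $B(t,t')\chi(t')$, with
$$B(t,t')=\int_0^\infty\rho(t-\tau)\,[k(\tau-t')-k(\tau+t')]\,d\tau .$$

As $M\to\infty$, we have $\rho/M\to s$ and $k\to k_1$ in $L^2$, where $\hat k_1=\hat f/(1+\hat f^2)$. The second limit holds because $M\hat s/(1+M^2\hat s^2)\to0$ boundedly on a compact set. So $B/M$ converges uniformly. To compute the limit, insert a factor $e^{-c\tau}$, use Fourier inversion and let $c\downarrow0$. Since the two supports are separated, this gives
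$$\frac{B(t,t')}M\longrightarrow\frac1{2\pi^2}\iint\hat s(\nu)\hat k_1(\omega)\,\frac{\cos(\nu t)\,\omega\sin(\omega t')}{\omega^2-\nu^2}\,d\nu\,d\omega .$$
On $I\times I$ the limit is nonzero and has the sign of $t'$.

The Krein–Rutman theorem [6, Theorem 19.3] applies to a compact operator on $C(I)$ that maps nonzero nonnegative functions to strictly positive ones. It says that the spectral radius is an algebraically simple eigenvalue with a strictly positive eigenfunction. Hence, for large $M$, $\mathcal{PV}$ has an algebraically simple eigenvalue $\mu$ of sign opposite to $\delta_0$, with
$$|\mu|\ge\min_t\int_I|B(t,t')|\chi(t')\,dt'\ge cM .$$
Choose the eigenfunction $U_*$ to have the sign of the points of $I$. Fix $M$ so large that $\delta_*=-1/\mu$ lies strictly between $0$ and $\delta_0$, and put $q_*=\mathcal VU_*$.

*(a)* We have $\mathcal M_{\delta_*}q_*=\mathcal M_0\mathcal V(1+\delta_*\mu)U_*=0$.

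*(b)* Since $\mu$ is algebraically simple, $C(I)$ is the direct sum of $\mathbb RU_*$ and a closed invariant subspace on which $1+\delta_*\mathcal{PV}$ is invertible. For $y\in\mathcal K$ we can therefore solve
$$(1+\delta_*\mathcal{PV})U+x\mu U_*=-\delta_*\mathcal P\mathcal M_0^{-1}y,$$
with $(U,x)$ linear in $y$ and bounded by a multiple of $\|y\|_\infty$. Substitution shows that $\mathcal Ry=(\mathcal M_0^{-1}y+\mathcal VU,\;x)$ is a right inverse.

*(c)* Fourier inversion gives
$$Q(\tau):=\int_0^\tau q_*=\frac1\pi\int(1-\cos\omega\tau)\,\hat k(\omega)\Big[\int_I\chi(t)U_*(t)\frac{\sin\omega t}{\omega}\,dt\Big]d\omega .$$
The bracket is positive for $|\omega|\le1$, and $\hat k\ge0$. So $Q$ is positive on $(0,\infty)$, is of order $\tau^2$ at zero, and has a positive limit at infinity. Thus $Q\ge c\min(\tau,1)^2$.

Let $p_1(\tau)=(1+\tau/\ell)^{-2}1_{\tau>0}$ with $\ell\ge1$. For $0<r<\tau$ we have $1\le p_1(\tau-r)/p_1(\tau)\le(1+r/\ell)^2$. Since $q_*$ decreases rapidly,
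$$q_**p_1(\tau)\ge p_1(\tau)\Big[Q(\tau)-\frac1\ell\int_0^\tau|q_*(r)|(2r+r^2)\,dr\Big]\ge\frac c2\min(\tau,1)^2w(\tau)$$
for large $\ell$. Put $p=1_{[0,1]}*p_1\in\mathcal K$. Then $q_**p\ge\frac c6\min(\tau,1)^3w$, while $w_2\le16\min(\tau,1)^3w$.

### 6.5 Proof of Lemma 2

Constants in this proof may depend on $n$, but not on $h$ or $\delta$. Let $\gamma$ denote the full kernel matrix.

Realize $N$ as a non-anticipating function of independent Poisson measures, with $N_k(dt)=\Pi_k(dt\times[0,\lambda_k(t)])$, as in [4]. It is dominated by a stationary linear Hawkes process with kernels $\kappa L\gamma$. By the cluster representation [10], counts in unit intervals have uniformly bounded moments of every order.

**Step 1: a covariance bound.** For a set $\Theta$ of one or two times, put
$$w_\Theta(r)=\sum_{t\in\Theta}w(t-r),\qquad\mathcal N_\Theta=1+\sum_k\int w_\Theta\,dN_k .$$
All moments of $\mathcal N_\Theta$ are uniformly bounded. Say that a function $F$ of the configuration has *size $z$ at $\Theta$* if, for some fixed integer $j$,

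* $|F|\le z\mathcal N_\Theta^j$, and
* adding one point at time $r$ changes $F$ by at most $z\mathcal N_\Theta^jw_\Theta(r)$.

Up to constants, sizes multiply under products. We claim that if $F$ and $F'$ have sizes $z$ at $\Theta$ and $z'$ at $\Theta'$, then
$$|\operatorname{Cov}(F,F')|\le Czz'\sum_{t\in\Theta'}w_\Theta(t),\qquad|c_k(F,t)|\le Cz\,w_\Theta(t).\tag{3}$$
Here $c_k(F,t)$ is the density of $\operatorname{Cov}(F,N_k(dt))$.

Let $N^{k,s}$ be the process with an event forced at node $k$ and time $s$, as in [12]. Put $H_k^F(s)=\mathbb E[F(N^{k,s})-F(N)\mid\mathcal F_{s-}]$. The covariance identity for square-integrable Poisson functionals [15] and the Mecke formula read
$$\operatorname{Cov}(F,F')=\sum_k\int\mathbb E\big[\lambda_k(s)H_k^F(s)H_k^{F'}(s)\big]ds,\qquad c_k(F,t)=\operatorname{Cov}(F,\lambda_k(t))+\mathbb E\big[\lambda_k(t)H_k^F(t)\big].\tag{4}$$

The quantity $H_k^F$ depends only on two conditional laws, so we may couple them freely. Keep $N$, and use fresh Poisson measures to generate a set $\mathcal C'$ of extra events. It consists of the forced event and of events at driven nodes $i$ with intensity
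$$\kappa\phi\Big(u_i+\sum_l\gamma_{il}*d\mathcal C_l'\Big)-\kappa\phi(u_i).$$
Then $N+\mathcal C'$ has the conditional law of $N^{k,s}$. Moreover, $\mathcal C'$ is contained in a linear Hawkes cluster $\mathcal C$ with kernels $\kappa L\gamma$, and $\mathcal C$ is independent of $N$.

Only the root of $\mathcal C$ can be a source event. By (1), generation $l\ge1$ therefore has mean density at most $C(C\varepsilon)^{l-1}w(r-s)$. Under the Palm law of a line of descent of length $l$, the total size $|\mathcal C|$ is a sum of $l+1$ independent cluster sizes, each with bounded moments. Summing over $l$ gives
$$\mathbb E\big[|\mathcal C|^j\,\mathcal C(dr)\big]\le C\big(\text{unit mass at }s+w(r-s)\,dr\big).$$
Adding the extra points one at a time,
$$|F(N+\mathcal C')-F(N)|\le z(\mathcal N_\Theta+2|\mathcal C|)^j\int w_\Theta\,d\mathcal C .$$
Hence $|H_k^F(s)|\le Cz\,w_\Theta(s)\,\mathbb E[\mathcal N_\Theta^j\mid\mathcal F_{s-}]$. Now (3) follows from (4), Hölder's inequality and (1), because $\lambda_k(t)$ has size $C$ at $t$.

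**Step 2: Taylor expansion.** Write $Z_i=\lambda_i-\lambda_i^0=\kappa g_id_i+R_i$. All kernels are Lipschitz and vanish at zero, so these processes have locally Lipschitz paths. Dots denote time derivatives.

At any given time, $\lambda_i^0$, $g_i$ and their derivatives have size $C$, while $d_i$, $\dot d_i$ and $Z_i$ have size $C\varepsilon$. Dropping the index,
$$R=\kappa d^2\int_0^1(1-x)\phi''(u^0+xd)\,dx,$$
$$\dot R=\kappa[\phi'(u^0+d)-\phi'(u^0)]\,\dot d+\kappa[\phi'(u^0+d)-\phi'(u^0)-\phi''(u^0)d]\,\dot u^0 .$$
Both have size $C\varepsilon^2$. For the last bracket, note that it is $O(d^2)$ and its derivative in $d$ is $O(d)$. The first bound handles added points that change $u^0$, since these lie within a bounded distance. The second handles all other points.

We have $\Omega_{ik}(\tau)=c_k(\lambda_i(\tau),0)$, and by Fubini its derivative is $c_k(\dot\lambda_i(\tau),0)$. This gives the stated value at zero and, by (3), the bound $\|\Omega_{ik}\|\le C$. Forcing a driven event does not affect the sources, so
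$$\Omega_{ik}(\tau)-\Omega_{ik}^0(\tau)=c_k(Z_i(\tau),0)+1_{k\text{ driven}}\operatorname{Cov}(\lambda_i^0(\tau),Z_k(0)).\tag{5}$$
By (3), the remainders $R$ contribute $O(\varepsilon^2w(\tau))$ to (5) and to its derivative. What is left is (2), evaluated under the perturbed law instead of the base law.

**Step 3: returning to the base law.** Every term of (2) and of its derivative has the form $\operatorname{Cov}(F,y')$ or $c_k(F,t_1)$, where
$$F=y\int f\,dN_l,\qquad|f(t)|\le\varepsilon w(t-t_0),\qquad|t_0-t_1|=\tau .$$
Here $y$ and $y'$ depend only on the sources and have size $C$ at $t_0$ and $t_1$ respectively. We show that each term changes by $O(\varepsilon^2w(\tau))$ between the two laws.

If $l$ is a source, the only change is the term $\operatorname{Cov}(F,Z_k(t_1))$ in $c_k$ for driven $k$. It is bounded by (3).

Let $l$ be driven. Then $N_l$ has intensity $\lambda_l^0+Z_l$ even given the entire path of the sources. So $\operatorname{Cov}(F,y')$ changes by $\int f(t)\operatorname{Cov}(yZ_l(t),y')\,dt$. For a source $k$, the term $c_k(F,t_1)$ changes by $\int f(t)\,c_k(yZ_l(t),t_1)\,dt$. Since $yZ_l(t)$ has size $C\varepsilon$ at $\{t_0,t\}$, both integrals are at most
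$$C\varepsilon^2\int w(t-t_0)\,[w(\tau)+w(t-t_1)]\,dt\le C\varepsilon^2w(\tau).\tag{6}$$

If $k$ is also driven, split the integral in $F$ at the forced event. This gives
$$c_k(F,t_1)=1_{k=l}f(t_1)\,\mathbb E[y\lambda_k(t_1)]+\operatorname{Cov}(\tilde F,\lambda_k(t_1))+\int_{t>t_1}f(t)\,c_k(yZ_l(t),t_1)\,dt,$$
where $\tilde F=y\int_{t<t_1}f\,dN_l+y\int_{t>t_1}f\lambda_l^0\,dt$ has size $C\varepsilon$ at $t_0$. The last integral obeys (6). Replacing $\lambda_k$ by $\lambda_k^0$ in the first two terms costs $O(\varepsilon^2w(\tau))$, by the bound on $f$ and by (3). After that, the first term has its base value, and the second changes as $\operatorname{Cov}(F,y')$ does. This proves the expansion.

**Step 4: continuity.** Kernels that converge uniformly and stay bounded in $\mathcal K$ converge in $L^1$. For two networks built from the same Poisson measures, stationarity and the Lipschitz bound give
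$$\max_i\mathbb E|\lambda_i-\lambda_i'|\le C\|\gamma-\gamma'\|_1+C\varepsilon\max_i\mathbb E|\lambda_i-\lambda_i'| .$$
So counts converge in $L^1$, and in $L^2$ by the moment bounds. The densities $\Omega_{ik}$ therefore converge weakly. Since $\|\Omega_{ik}\|\le C$, they converge uniformly.

### 6.6 Proof of Lemma 3

By Lemma 2 and rotation invariance, each $\mathcal E_A$ vanishes at zero and lies in $\mathcal K$. The base network contributes nothing to $\mathcal E_A$. Neither does $\mathcal L$ applied to the reflection-invariant part of the perturbation. The remaining part adds $\varepsilon d/2$ to the input of $X_0$ at time $0$, where
$$d=\big[q*(dX_1-dX_{-1})+\alpha*(dG_1-dG_{-1})+\beta*(dY_1-dY_{-1})\big](0).$$

**Step 1: the linear terms.** All expectations are now taken in the base network. Put
$$g=g_0(0),\qquad D=\phi(u_1^0)-\phi(u_{-1}^0),\qquad W(\tau)=\mathbb E\big[g\,\big(\phi(u_1^0(-\tau))+\phi(u_{-1}^0(-\tau))\big)\big].$$
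Let $\mathbb E^s$ denote expectation with a point added to $G_1$ at time $-s$. The variable $g$ is unchanged when points are moved between $G_1$ and $G_{-1}$. Given the sources, the $X_i$ are independent Poisson processes. By (2) and the Mecke formula, the linear terms of $\mathcal E_Y$, $\mathcal E_G$ and $\mathcal E_X$ are respectively
$$\varepsilon\kappa\,\mathbb E[g]\,\beta(\tau),\qquad\varepsilon\kappa\eta\,\mathbb E^\tau[g]\,(\alpha+\mathcal T_\delta q)(\tau),\qquad\frac{\varepsilon\kappa^2}2\Big\{W(\tau)q(\tau)+\mathbb E\big[g\,d\,(D(-\tau)-D(\tau))\big]\Big\},$$
where
$$\mathcal T_\delta q(\tau)=\kappa\int_0^\infty q(r)\,\frac{\mathbb E^\tau[gD(-r)]}{\mathbb E^\tau[g]}\,dr .$$
The term $-D(\tau)$ comes from the second covariance in (2), after rotating node $k$ to $X_0$.

Exchanging the original points of $G_1$ and $G_{-1}$ in $(t-T,t)$ shows that
$$\mathbb E^s[gD(t)]=0\ \text{ unless }0<s+t<T,\qquad\mathbb E[gD(-r)D(t)]=0\ \text{ unless }|t+r|\le T.\tag{7}$$
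The kernel of $\mathcal T_\delta$ is bounded, Lipschitz in $\tau$, and supported on $0\le\tau-r\le T$. So $\mathcal T_\delta$ is bounded on $\mathcal K$. Set
$$c_X=\varepsilon\kappa^2\phi(v)\phi'(v),\qquad c_G(\tau)=\varepsilon\kappa\eta\,\mathbb E^\tau[g],\qquad c_Y=\varepsilon\kappa\,\mathbb E[g].$$
The function $\mathbb E^\tau[g]$ is Lipschitz and bounded below. It and the kernel of $\mathcal T_\delta$ are continuous in $\delta$ for the uniform norm. Lemma 2 now gives the continuity claim. It also bounds the three normalized remainders by $C_n\varepsilon$, which proves the estimates for $G$ and $Y$.

Substitute $\alpha=\tilde\alpha-\mathcal T_\delta q$ in the braces. By (7), the contribution of $\tilde\alpha$ has norm at most $C_n\sqrt\varepsilon$. That of $\beta$ is zero by independence. The rest is
$$W(\tau)q(\tau)+\kappa\int_0^\infty q(r)\,[K(r,-\tau)-K(r,\tau)]\,dr,\tag{8}$$
where
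$$K(r,t)=\mathbb E[gD(-r)D(t)]-2\eta\int_0^\infty\frac{\mathbb E^s[gD(-r)]\;\mathbb E^s[gD(t)]}{\mathbb E^s[g]}\,ds .$$
By (7), $K(r,t)=0$ for $|t+r|>T$.

**Step 2: the limit $n\to\infty$.** The error terms below are uniform in $\delta$ and in $|t+r|\le T$. In every $L^j$ norm, $\Sigma=O(n^{-1})$ and $\dot\Sigma=O(n^{-2})$. Also $\operatorname{Cov}(\Sigma(-r),\Sigma(t))=n^{-2}+O(n^{-3})$.

Only points of the $G_i$ in three windows of length $T$ affect $gD(-r)D(t)$. With no such point, or with a single point of $G_0$, the product is zero. Configurations with two or more points contribute $O(\eta^2)$, because $|D|$ is at most a constant times the number of points. A single point of $G_{\pm1}$ at time $-s$ gives $g=g_s$ and $D=\pm D_s$, where
$$g_s=\phi'(v+\Sigma(0)+b(s)),\qquad D_s(t)=\phi(v+\Sigma(t)+a(s+t))-\phi(v+\Sigma(t)+b(s+t)).$$
Likewise, keeping only the added point changes each $\mathbb E^s$ by $O(\eta)$. Therefore
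$$K(r,t)=2\eta\int_r^{r+T}\Big\{\mathbb E[g_sD_s(-r)D_s(t)]-\frac{\mathbb E[g_sD_s(-r)]\,\mathbb E[g_sD_s(t)]}{\mathbb E[g_s]}\Big\}ds+O(\eta^2).$$
The expression in braces is unchanged when constants are subtracted from $D_s(-r)$ and $D_s(t)$. We have
$$D_s(t)=\text{const}+\Sigma(t)\tilde\rho(s+t)+O(\Sigma(t)^2),\qquad g_s=\phi'(v+b(s))+O(\Sigma(0)).$$
Since $\eta=n^{-3}$, it follows that
$$K(r,t)=2n^{-5}\int\phi'(v+b(s))\,\tilde\rho(s-r)\,\tilde\rho(s+t)\,ds+O(n^{-6}).$$
The same argument applies to $\partial_tK$, with $\tilde\rho'(s+t)$ in place of $\tilde\rho(s+t)$, because
$$\dot D_s(t)=\text{const}+\Sigma(t)\tilde\rho'(s+t)+O\big(\Sigma(t)^2+|\dot\Sigma(t)|\big).$$
Finally, $W=2\phi(v)\phi'(v)+O(1/n)$ and $W'=O(1/n)$.

By the choice of $\kappa$, the operator (8) divided by $2\phi(v)\phi'(v)$ is within $O(1/n)$ of $\mathcal M[\rho_1,1+\delta\chi+\vartheta\delta_0\chi_1]$ in operator norm. Choosing first the truncation $\rho_1$ and then $\vartheta$ brings this operator as close to $\mathcal M_\delta$ as we wish. Taking $n$ large and then $\varepsilon$ small proves the estimate for $X$.

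### 6.7 Proof of Proposition 3

Give $\mathcal K\times\mathbb R$ the maximum norm. Take $\varrho\le1$ so small that $\|\mathcal R\|\|\mathcal J\|\varrho\le\frac12$ and $\delta_*\pm\varrho$ lie between $0$ and $\delta_0$. Apply Lemma 3 with $\sigma=\varrho/(2\|\mathcal R\|)$.

Consider the set of $(e,x,\tilde\alpha,\beta)$ with $\|e\|,|x|\le\varrho$ and $\|\tilde\alpha\|,\|\beta\|\le\sqrt\varepsilon$. It is convex, and compact for the uniform norm. With $q=q_*+e$ and $\delta=\delta_*+x$, define a continuous map on it by
$$(e,x)\mapsto\mathcal R\big(\mathcal M_{\delta_*}e+x\mathcal Jq_*-\mathcal E_X/c_X\big),\qquad\tilde\alpha\mapsto\tilde\alpha-\mathcal E_G/c_G,\qquad\beta\mapsto\beta-\mathcal E_Y/c_Y .$$
By Lemma 1(a), $\mathcal M_\delta q=\mathcal M_{\delta_*}e+x\mathcal Jq_*+x\mathcal Je$. So the argument of $\mathcal R$ has norm at most $\|\mathcal J\|\varrho^2+\sigma$, and the map sends the set into itself.

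By Schauder's theorem it has a fixed point. There $\mathcal E_G=\mathcal E_Y=0$. Applying the map of Lemma 1(b) to the first fixed point equation gives $\mathcal E_X=0$.

### 6.8 Proof of Proposition 4

By Lemma 1(c) and (1), for small $\varrho$,
$$q*p\ge(c_*-16\varrho\|p\|)\,w_2\ge\tfrac12c_*w_2.\tag{9}$$
Let $\zeta=\mathbb E[u_0(0)-v]+\sqrt\varepsilon+\kappa\varepsilon$, where $u_i$ is the input of $X_i$. The base network contributes $O(1/n)$ to the expectation and the perturbation at most $C_n\varepsilon$. So $\zeta$ can be made arbitrarily small. In the rest of the proof, constants depend only on $\phi$, $q_*$ and $p$.

Write $\Delta_{ij}=\Omega_{X_iY_j}$. Force an event of $Y_j$ at time $0$ and use the coupling of Section 6.5. Since $Y_j$ has rate one, (4) gives
$$\Delta_{ij}(\tau)=\kappa\,\mathbb E\big[\phi\big(u_i(\tau)+\gamma_{X_iY_j}(\tau)+\xi\big)-\phi(u_i(\tau))\big].$$
Here $\xi$ is the input that $X_i$ receives at time $\tau$ from the extra driven events. The extra events at $X_l$ have mean density $\Delta_{lj}$, so $\mathbb E\xi=\sum_l\gamma_{X_iX_l}*\Delta_{lj}(\tau)$.

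Let $\bar\xi\ge\xi$ be the corresponding input from the dominating cluster, which is independent of $u_i$. Generation $l\ge1$ of this cluster has mean density at most $(C\kappa\varepsilon)^lw_1$. The argument with lines of descent in Section 6.5 gives
$$\mathbb E\bar\xi\le C\kappa\varepsilon^2w_2(\tau),\qquad\mathbb E\bar\xi^2\le C\varepsilon\,\mathbb E\big[|\mathcal C|\bar\xi\big]\le C\kappa\varepsilon^3w_2(\tau).$$
For $u\ge v$ and $x\ge0$ we have $|\phi(u+x)-\phi(u)-\phi'(v)x|\le C(u-v+x)x$. Hence, pointwise in $\tau$,
$$\Delta_{ij}=\kappa\phi'(v)\Big[(1+O(\zeta))\,\gamma_{X_iY_j}+\sum_l\gamma_{X_iX_l}*\Delta_{lj}+O(\zeta\kappa\varepsilon^2w_2)\Big].\tag{10}$$

We have $\Delta_{lj}\le C\kappa\varepsilon w_1$ and $|\beta|\le4\sqrt\varepsilon\,w_1$. So (10) first gives
$$\Delta_{lj}=\kappa\varepsilon\big[\phi'(v)\,p\,1_{l=j}+O(\zeta w_1)\big].$$
Substituting this back into (10),
$$\Delta_{0,\pm1}=\kappa\varepsilon\phi'(v)\Big[(1+O(\zeta))\beta^\pm+\kappa\varepsilon\phi'(v)\big(q^\pm*p+O(\zeta w_2)\big)\Big].$$
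These two functions are equal because $\mathcal E_Y=0$. Therefore
$$(1+O(\zeta))\beta^--(1+O(\zeta))\beta^+=\kappa\varepsilon\phi'(v)\big(q*p+O(\zeta w_2)\big).$$
For small $\zeta$, the right side is positive at every $\tau>0$ by (9). Thus $\beta^-(\tau)>0$, which means $\beta(\tau)<0$.
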